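# Characterizing Cross-World Factor Models by Stability under Selection and Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment reveals only the marginal distributions of its $K$ potential outcomes, so counterfactual analysis must restrict their joint distribution. Cross-world factor models are one such restriction. We show that, under natural stability requirements, they are the only one. Consider any set of joint distributions that is closed under shifts, changes of units, limits, log-linear selection, and addition of independent contributions, and that forces no linear combination of the outcomes to be normal. If this set identifies the variances of individual treatment effects, then all its members with a Laplace transform finite on an open set follow a factor model with $K$ independent factors and one common invertible loading matrix. For sub-Gaussian outcomes, the entire joint distribution is then identified. We prove three related results. For finitely supported distributions with nonsingular covariance, averaging identically distributed units can replace addition, although the loadings may then vary between members. If the set has a member with full-dimensional polytope support and only bounds the variance of each linear combination within a fixed ratio, the factors have explicitly bounded correlations. If monotone recoding replaces addition, members with continuous marginals split into independent blocks within which ranks are preserved or reversed.

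## 1 Introduction

Let $\boldsymbol Y=(Y_0,\dots,Y_{K-1})^\top$ collect the potential outcomes under $K\ge2$ treatment levels. The probability of benefit, the moments of a treatment effect, and the probability that a treatment is best all have the form

$$\mathbb E[g(Y_0,\dots,Y_{K-1})].\tag{1}$$

Randomization identifies the distribution of each $Y_x$, but evaluating (1) also requires their dependence.

One approach assumes rank preservation (Heckman et al., 1997) or, for binary outcomes, monotonicity (Tian & Pearl, 2000). Another assumes that $Y_0$ is independent of $Y_1$ or of $Y_1-Y_0$ (Shen et al., 2013; Post & Van Den Heuvel, 2025).

Anonymous (2026) extends the second approach to *cross-world factor models* $\boldsymbol Y=\boldsymbol\mu+B\boldsymbol U$ with $J$ scalar factors. That paper shows that the representation is saturated exactly when $B$ has rank $K$, and proves identification for $J\le K$ independent factors with treatment-invariant loadings, under rank and regularity conditions. It leaves bounds and sensitivity analysis for the independence assumption open.

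Each of these results shows that one chosen restriction is sufficient. An analyst who doubts that restriction needs to know what the alternatives are. Could nonlinear factors, dependent factors, or some quite different condition serve equally well?

We study this question by taking the restriction itself as the unknown. We start from an arbitrary set of joint distributions and ask that it survive two operations: logistic selection into a study, and adding outcomes over independent units or periods. Under the mild further conditions of Section 3, identifying even the effect variances then forces a linear representation, mutual independence of its factors, and $J=K$.

Earlier work fixes the model class in advance. Carneiro et al. (2003) identify factor models with auxiliary measurements. Chen & Cao (2007) identify independent components from known one-dimensional projections, and Sturma et al. (2023) do so from unpaired multivariate samples. Bodik (2026) specifies a cross-world correlation, while De Lara & Ganassali (2025) and Braun et al. (2026) study deterministic counterfactual maps. Our proofs concern covariance matrices in exponential families, which Bar-Lev et al. (1994) classify under a different structural condition. That independent components make these matrices simultaneously diagonalizable is well known (Yeredor, 2000). We derive such a diagonalization from a dimension bound alone. We know of no earlier result that derives a factor structure from identifiability.

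Our contributions are as follows. All concern restrictions closed under shifts, changes of units, and limits.

- We characterize, on distributions with a Laplace transform finite on an open set, the restrictions that are stable under selection and aggregation, force no normality, and identify effect variances (Theorem 1).
- For finitely supported members with nonsingular covariance, we obtain a factor structure with averaging in place of aggregation (Theorem 2).
- We show that stable restrictions giving finite-ratio variance bounds lie in an explicit neighborhood of a factor model, provided one member has full-dimensional polytope support (Theorem 3).
- We characterize blockwise rank preservation or reversal, for continuous marginals, by selection and monotone recoding (Theorem 4).

## 2 Illustrative Examples

Suppose $Y_x$ is a user's viewing time under content type $x$. An analyst may move from the users who enrolled in a study to those who did not (*selection*), add viewing times over independent sessions (*aggregation*), or switch to another increasing scale (*recoding*). Familiar restrictions respond differently to these changes.

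**Example 1 (Independence).** Mutual independence of the potential outcomes survives all three operations, provided selection is logistic in $\boldsymbol Y$.

**Example 2 (Rank Preservation).** Rank preservation says that the support of $\boldsymbol Y$ is totally ordered. This survives selection and recoding but fails under aggregation. If one session has possible outcomes $(0,0)$, $(1,0)$, and $(1,1)$, two sessions can produce both $(2,0)$ and $(1,1)$.

**Example 3 (Factor Models).** For an invertible $K\times K$ matrix $B$, let

$$\mathcal F(B):=\{\text{laws of }B\boldsymbol U:\ U_0,\dots,U_{K-1}\text{ mutually independent}\}.$$

Intercepts are absorbed into $\boldsymbol U$. This restriction survives logistic selection and aggregation, but in general it does not survive recoding.

The theorems below are converses to these observations.

## 3 Cross-World Restrictions and Their Stability

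We suppress covariates until Corollary 2; all statements can be read conditionally on $W=w$. For a law $P$ on $\mathbb R^K$, write $L_P(\theta):=\mathbb E_P[e^{\theta^\top\boldsymbol Y}]$ and $\Lambda_P:=\log L_P$. When $L_P(\theta)<\infty$, define the *tilt*

$$P_\theta(d\boldsymbol y):=e^{\theta^\top\boldsymbol y-\Lambda_P(\theta)}P(d\boldsymbol y).$$

Let $\Theta_P$ be the interior of the convex set $\{L_P<\infty\}$. We call $P$ *tiltable* if $\Theta_P\ne\emptyset$. Every law of nonnegative outcomes is tiltable, however heavy its tails. On $\Theta_P$, the function $\Lambda_P$ is real analytic and

$$H_P(\theta):=\nabla^2\Lambda_P(\theta)=\operatorname{Cov}_{P_\theta}(\boldsymbol Y).$$

We write $B^{\circ n}$ for the entrywise $n$th power of $B$, $\operatorname{diag}\Sigma$ for the vector of diagonal entries of $\Sigma$, and $\preceq$ for the positive semidefinite order. Constants count as normal random variables.

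**Definition 1 (Cross-World Restriction).** *A* cross-world restriction *is a nonempty set $\mathcal C$ of laws on $\mathbb R^K$ with two properties.*

*(i) If the law of $\boldsymbol Y$ is in $\mathcal C$, so is the law of $a\boldsymbol Y+\boldsymbol\mu$ for all $a>0$ and $\boldsymbol\mu\in\mathbb R^K$.*

*(ii) If $P_n\in\mathcal C$ and $L_{P_n}(\theta)\to L_P(\theta)<\infty$ for every $\theta\in\mathbb R^K$, then $P\in\mathcal C$.*

Property (ii) holds for every weakly closed set, including Examples 1–3.

**Definition 2 (Identification of Effect Variances).** *A restriction* identifies effect variances *if any two members with finite second moments and the same marginals agree on $\operatorname{Var}(Y_x-Y_{x'})$ for all $x,x'$. Equivalently, they have the same covariance matrix.*

This asks much less than identification of the joint distribution.

**Assumption 1 (Selection).** *If $P\in\mathcal C$ and $L_P(\theta)<\infty$, then $P_\theta\in\mathcal C$.*

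If enrollment follows a logistic model in $\boldsymbol Y$, Bayes' rule makes the laws among participants and nonparticipants tilts of each other. Assumption 1 says that a restriction valid for one group is valid for the other.

**Assumption 2 (Aggregation).** *If $P,Q\in\mathcal C$, then their convolution $P*Q$ is in $\mathcal C$.*

**Assumption 3 (No Forced Normality).** *For each $c\ne0$, there is a tiltable member of $\mathcal C$ under which $c^\top\boldsymbol Y$ is not normal.*

Assumption 3 holds, for example, as soon as $\mathcal C$ contains one bounded law with nonsingular covariance. None of these conditions mentions latent variables.

## 4 Characterization of Identifying Restrictions

**Theorem 1 (Characterization).** *Let $\mathcal C$ be a cross-world restriction that satisfies Assumptions 1–3 and identifies effect variances.*

*(i) There is an invertible matrix $B$ such that every tiltable member of $\mathcal C$ belongs to $\mathcal F(B)$. It is unique up to the order and scale of its columns, and $B^{\circ2}$ is invertible.*

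*(ii) A member with sub-Gaussian marginals is the only member with those marginals. Thus every query (1) that exists is identified at that member.*

*(iii) Conversely, if $B$ and $B^{\circ2}$ are invertible, then $\mathcal F(B)$ satisfies all the hypotheses.*

Every invertible matrix of zeros and ones qualifies in (iii). These matrices give the saturated models with treatment-invariant loadings of Anonymous (2026). The theorem does not force treatment-invariant loadings, and $B$ is determined by the restriction rather than by the data.

The main step is the following statement about exponential families.

**Proposition 1 (Linear Rigidity).** *Let $\mathcal Q$ be a set of tiltable laws such that each $c^\top\boldsymbol Y$ with $c\ne0$ is non-normal under some member. Put*

$$\mathcal H:=\operatorname{span}\{H_P(\theta):P\in\mathcal Q,\ \theta\in\Theta_P\}.$$

*Then $\dim\mathcal H\ge K$. Equality holds if and only if $\mathcal Q\subseteq\mathcal F(B)$ for some invertible $B$. For any such $B$, we have $\mathcal H=\{BDB^\top:D\text{ diagonal}\}$.*

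The dimension of $\mathcal H$ takes the role of $J$ when no factor model is assumed. Non-normality gives $\dim\mathcal H\ge K$, and stability with identification gives $\dim\mathcal H\le K$.

For a binary treatment, allowing the sharp null leaves a single free parameter.

**Corollary 1 (Binary Treatment).** *Under the hypotheses of Theorem 1, let $K=2$, and suppose some tiltable member has $Y_1=Y_0$ nonconstant. Then there is $\lambda\ne1/2$ such that every tiltable member satisfies*

$$Y_1-Y_0\ \perp\!\!\!\perp\ (1-\lambda)Y_0+\lambda Y_1.$$

The choice $\lambda=0$ is the assumption of Post & Van Den Heuvel (2025).

**Necessity of the Assumptions.** None of Assumptions 1–3 can be removed from Theorem 1. Each of the following restrictions identifies effect variances and satisfies the other two assumptions, yet its bounded members lie in no single $\mathcal F(B)$:

- without Assumption 1, all laws with finite variances and uncorrelated outcomes;
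- without Assumption 2, rank preservation;
- without Assumption 3, all laws on $\mathbb R^3$ under which $Y_2-Y_1-Y_0$ is constant.

**Averaging in Place of Aggregation.** Assumption 2 combines different populations, which makes the identified covariance a linear function of the marginal variances. The next condition combines only units from the same population and so permits nonlinear formulas.

**Assumption 2′ (Averaging).** *If $P\in\mathcal C$, then the law of the average of any finite number of independent draws from $P$ is in $\mathcal C$.*

**Theorem 2 (Characterization under Averaging).** *Let $\mathcal C$ be a cross-world restriction that satisfies Assumptions 1 and 2′ and identifies effect variances. Every finitely supported member with nonsingular covariance belongs to some $\mathcal F(B)$ with $B$ and $B^{\circ2}$ invertible.*

Here $B$ may depend on the member. An example is the restriction that $Y_1-Y_0$ is independent of at least one of $Y_0$ and $Y_1$. The proof rests on a second rigidity result.

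**Proposition 2 (Nonlinear Rigidity).** *Let $P$ be a finitely supported law on $\mathbb R^k$ with nonsingular covariance. Suppose that, at every $\theta$, the $k+1$ matrices $H_P,\partial_1H_P,\dots,\partial_kH_P$ are linearly dependent. Then $P$ is an invertible linear image of a product of $k$ univariate laws.*

Finite support cannot simply be dropped from Theorem 2. Consider all laws on $\mathbb R^2$ with everywhere finite Laplace transform such that every $H=H_P(\theta)$ satisfies

$$0\le H_{01}\le\min(H_{00},H_{11}),\qquad16H_{01}^2=(H_{00}-H_{01})(H_{11}-H_{01}).$$

The diagonal determines $H_{01}$, so this restriction meets the hypotheses. It contains the law of $(2N_1+N_2,\ N_2+2N_3)$ for independent unit Poisson variables $N_i$. The matrices $H_P(\theta)$ of this law span three dimensions, so it belongs to no $\mathcal F(B)$.

**A Single Population with Covariates.** Covariates can supply the tilts, in which case no stability assumption is needed. For instance, suppose $W$ measures an invertible linear transformation of $\boldsymbol Y$ with independent, nonsingular normal error. Then the conditional laws of $\boldsymbol Y$ given $W$ are exactly the tilts of one law.

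**Corollary 2.** *Suppose the law of $\boldsymbol Y$ given $W=w$ is $Q_{\theta(w)}$, where $\theta(w)$ ranges over a nonempty open set. Suppose $\operatorname{Cov}(\boldsymbol Y\mid W=w)$ is a fixed function $G$ of the $K$ conditional variances. Assume either*

*(a) $G$ is linear, and no $c^\top\boldsymbol Y$ with $c\ne0$ is normal under $Q$; or*

*(b) $G(av)=aG(v)$ for all $a>0$, and $Q$ is finitely supported with nonsingular covariance.*

*Then there is one invertible $B$ such that the components of $B^{-1}\boldsymbol Y$ are mutually independent given $W=w$, for every $w$.*

## 5 Bounds without Independence

An analyst may accept bounds in exchange for a weaker restriction. For $\rho\ge1$, say that $\mathcal C$ *bounds variances within ratio $\rho$* if

$$\operatorname{Var}_P(c^\top\boldsymbol Y)\le\rho\operatorname{Var}_Q(c^\top\boldsymbol Y)\qquad\text{for all }c\in\mathbb R^K$$

whenever $P,Q\in\mathcal C$ have finite second moments and the same marginals.

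Say that a law has *full-dimensional polytope support* if the convex hull of its support is a $K$-dimensional polytope. Examples are all finitely supported laws with nonsingular covariance, and all members of $\mathcal F(B)$ with bounded nonconstant factors.

**Theorem 3 (Characterization of Bounds).** *Let $\mathcal C$ be a cross-world restriction that satisfies Assumptions 1 and 2, has a member with full-dimensional polytope support, and bounds variances within ratio $\rho$.*

*(i) There is a matrix $B$, with $B$ and $B^{\circ2}$ invertible, such that for all $P\in\mathcal C$ and $\theta\in\Theta_P$,*

$$\rho^{-1}D\ \preceq\ \operatorname{Cov}_{P_\theta}(B^{-1}\boldsymbol Y)\ \preceq\ \rho D.\tag{2}$$

*Here $D$ is the diagonal matrix with diagonal $d:=(B^{\circ2})^{-1}\operatorname{diag}H_P(\theta)$.*

*(ii) Conversely, let $B$ and $B^{\circ2}$ be invertible. The laws with everywhere finite Laplace transform that satisfy (2) for all $\theta$ form a restriction meeting the hypotheses with ratio $\rho^2$.*

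The vector $d$ depends only on the marginals. It consists of the factor variances that the model $\mathcal F(B)$ would report. If $b_j$ denotes the $j$th column of $B$, then (2) places the variance of $c^\top\boldsymbol Y$ within a factor $\rho$ of the factor-model value $\sum_j(c^\top b_j)^2d_j$. By Wielandt's inequality, it also bounds the absolute correlation between any two nonconstant factors by $(\rho^2-1)/(\rho^2+1)$.

Thus (2) is a sensitivity model for factor independence, and every restriction covered by Theorem 3 obeys a model of this form.

## 6 Stability under Recoding

We now consider the third operation of Section 2.

**Assumption 4 (Recoding).** *If the law of $\boldsymbol Y$ is in $\mathcal C$, so is the law of $(h(Y_0),\dots,h(Y_{K-1}))$ for every continuous, strictly increasing $h:\mathbb R\to\mathbb R$.*

**Theorem 4 (Ranks and Independence).** *Let $\mathcal C$ be a cross-world restriction that satisfies Assumption 4 and identifies effect variances.*

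*(i) Suppose Assumption 1 holds. Then there are a partition of the treatment levels into blocks and signs $\epsilon_x\in\{-1,1\}$ with the following property. In every member with continuous marginal distribution functions $F_x$, the blocks are mutually independent, and $\epsilon_x(F_x(Y_x)-1/2)$ is almost surely the same for all $x$ in a block.*

*(ii) Suppose Assumption 2 holds. Then the potential outcomes are pairwise independent in every member. If Assumption 1 also holds, they are mutually independent.*

The proof uses the classical invariance of odds ratios under reweighting of rows and columns (Edwards, 1963). Oakes (2005) gives a related characterization of copulas by truncation.

## 7 Conclusion

Under the stated conditions, each pair of stability requirements leads to one identification strategy.

| Stable under | Structure forced by identifying effect variances | Scope |
|---|---|---|
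| Selection and aggregation | $K$ independent linear factors | Tiltable members; no forced normality |
| Selection and recoding | Independent blocks with preserved or reversed ranks | Members with continuous marginals |
| Aggregation and recoding | Pairwise independence | All members |

These results do not show that a factor model holds in any given application. They show what an analyst must give up in order to identify effect variances without one. We do not know whether Theorem 2 extends to all bounded laws with nonsingular covariance, or whether any such law can replace the polytope in Theorem 3.

## Appendix: Proofs

We use three standard facts.

- If a cumulant generating function is a polynomial near zero, the law is normal (Marcinkiewicz, 1939).
- A nonzero finitely generated module over a Noetherian ring has finitely many associated primes. Each is the annihilator of a nonzero element, and their union is the set of zero divisors (Eisenbud, 1995, Theorem 3.1).
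- Convergence as in Definition 1(ii) implies weak convergence and, by Vitali's theorem, convergence of all derivatives of the Laplace transforms.

### A Normal Limits

**Lemma 1.** *Let a cross-world restriction $\mathcal C$ satisfy Assumptions 1 and 2′, and put $\Gamma:=\{\Sigma:N(0,\Sigma)\in\mathcal C\}$. Then $\Gamma$ is a closed cone containing $H_P(\theta)$ for all $P\in\mathcal C$ and $\theta\in\Theta_P$. Under Assumption 2 it is convex. If $\mathcal C$ identifies effect variances, then $\operatorname{diag}$ is injective on $\Gamma$.*

*Proof.* The centered sum of $m$ independent draws from $P_\theta$, divided by $\sqrt m$, has its law in $\mathcal C$. For fixed $t$ and large $m$, its log Laplace transform is

$$m\{\Lambda_P(\theta+t/\sqrt m)-\Lambda_P(\theta)-t^\top\nabla\Lambda_P(\theta)/\sqrt m\},$$

which tends to $t^\top H_P(\theta)t/2$. Hence $H_P(\theta)\in\Gamma$. The other claims follow by applying Definition 1, Assumption 2, and Definition 2 to centered normal laws. ∎

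### B Linear Rigidity and Theorem 1

**Proof of Proposition 1.** Let $R=\bigoplus_nR_n$ be the real polynomial ring in $K$ variables, graded by degree. Identify $R_1$ with $\mathbb R^K$, and define

$$I_n:=\{p\in R_n:\ p(\partial)\Lambda_P\text{ is a polynomial on }\Theta_P\text{ for every }P\in\mathcal Q\}.$$

Then $I:=\bigoplus_nI_n$ is a homogeneous ideal. Write $A:=R/I=\bigoplus_nA_n$.

*Step 1: $I_1=0$.* Let $c\in I_1$, $P\in\mathcal Q$, and $\theta\in\Theta_P$. Under $P_\theta$, the cumulant generating function of $c^\top\boldsymbol Y$ is $s\mapsto\Lambda_P(\theta+sc)-\Lambda_P(\theta)$. It is a polynomial near zero, so $c^\top\boldsymbol Y$ is normal under $P_\theta$.

The set $\{L_P<\infty\}$ is convex and contains zero, so $\theta/n\in\Theta_P$ for all $n\ge1$. Since $e^{\theta^\top\boldsymbol y/n}\le1+e^{\theta^\top\boldsymbol y}$, dominated convergence gives $P_{\theta/n}\to P$ weakly. Thus $c^\top\boldsymbol Y$ is normal under every $P\in\mathcal Q$, and $c=0$.

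*Step 2: some $\ell\in R_1$ is not a zero divisor on $A$.* Suppose $p$ is homogeneous and $R_1p\subseteq I$. All first derivatives of $p(\partial)\Lambda_P$ are then polynomials on the convex open set $\Theta_P$. So $p(\partial)\Lambda_P$ is a polynomial, and $p\in I$.

Taking homogeneous components shows that no nonzero element of $A$ is annihilated by $R_1$. Each associated prime of $A$ therefore meets $R_1$ in a proper subspace. Choose $\ell$ outside these finitely many subspaces.

*Step 3: the dimension bound.* The pairing $\langle ab,\Sigma\rangle:=a^\top\Sigma b$, for $a,b\in R_1$, makes $R_2$ dual to the space of symmetric matrices. For $p\in R_2$ we have $p(\partial)\Lambda_P=\langle p,H_P\rangle$, so $\mathcal H^\perp\subseteq I_2$. Multiplication by $\ell$ embeds $A_1$ in $A_2$. Hence

$$\dim\mathcal H=\dim(R_2/\mathcal H^\perp)\ge\dim A_2\ge\dim A_1=K.\tag{3}$$

*Step 4: equality gives a common diagonalization.* We use commuting multiplication operators, a standard device in truncated moment problems (cf. Curto & Fialkow, 1996).

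Suppose $\dim\mathcal H=K$. By (3), $I_2=\mathcal H^\perp$, and multiplication by $\ell$ maps $A_1$ bijectively onto $A_2$. Define a bilinear product on $A_1=\mathbb R^K$ by

$$\ell\,(a\star b)=ab\quad\text{in }A_2.$$

It is commutative. It is also associative, because $\ell^2((a\star b)\star c)=abc=\ell^2(a\star(b\star c))$ in $A_3$ and $\ell$ is not a zero divisor.

Every $\Sigma\in\mathcal H$ annihilates $I_2$, so $a^\top\Sigma b=\ell^\top\Sigma(a\star b)$. It follows that

$$(c\star a)^\top\Sigma b=a^\top\Sigma(c\star b).\tag{4}$$

The matrices $H_P(\theta)$ are positive semidefinite, and a common null vector would lie in $I_1$. Some finite sum $\Sigma_0$ of them is therefore positive definite. By (4), the commuting operators $a\mapsto c\star a$ are self-adjoint for the inner product $\Sigma_0$. They have a common real eigenbasis $e_0,\dots,e_{K-1}$.

For $i\ne j$, the product $e_i\star e_j$ is a multiple of both $e_i$ and $e_j$, so it is zero. Thus $e_i^\top\Sigma e_j=0$ for every $\Sigma\in\mathcal H$.

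*Step 5: independence.* Let $B^{-1}$ have rows $e_j^\top$, and put $\boldsymbol U:=B^{-1}\boldsymbol Y$. Fix $P\in\mathcal Q$ and $\theta\in\Theta_P$. By Step 4, the cumulant generating function of $\boldsymbol U$ under $P_\theta$ has a diagonal Hessian near zero. It is therefore a sum of univariate functions near zero, and the $U_j$ are independent under $P_\theta$. Since $dP/dP_\theta$ is proportional to $\prod_j\exp\{-(B^\top\theta)_jU_j\}$, they are independent under $P$.

Conversely, suppose $\mathcal Q\subseteq\mathcal F(B)$. Tilting preserves independence of the factors, so $\mathcal H\subseteq\{BDB^\top:D\text{ diagonal}\}$. By (3), the two spaces coincide. ∎

**Proof of Theorem 1.** *(i)* Assumption 2 implies Assumption 2′, so Lemma 1 applies. The span of the convex cone $\Gamma$ is $\Gamma-\Gamma$. Injectivity of $\operatorname{diag}$ on $\Gamma$ therefore extends to this span, which has dimension at most $K$.

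Apply Proposition 1 to the tiltable members of $\mathcal C$. It gives $B$, with $\mathcal H=\{BDB^\top:D\text{ diagonal}\}$. The rank-one matrices in $\mathcal H$ are the nonzero multiples of the $b_jb_j^\top$, which proves uniqueness. Finally, $\operatorname{diag}(BDB^\top)=B^{\circ2}\operatorname{diag}D$, so $B^{\circ2}$ is invertible.

*(ii)* Take two members with the same sub-Gaussian marginals. Both are jointly sub-Gaussian by Hölder's inequality. By (i), they are the laws of $B\boldsymbol U$ and $B\boldsymbol U'$ with independent sub-Gaussian factors. As in Chen & Cao (2007), the $n$th cumulants satisfy

$$\kappa_n(Y_x)=\sum_jb_{xj}^n\,\kappa_n(U_j).$$

Within each parity class of $n$, the Leibniz formula gives $\det B^{\circ n}=\sum_ka_kr_k^n$, with distinct $r_k>0$ and fixed coefficients $a_k$. These coefficients do not all vanish, because $B^{\circ1}$ and $B^{\circ2}$ are invertible. The largest $r_k$ with $a_k\ne0$ eventually dominates, so $B^{\circ n}$ is invertible for all large $n$.

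Thus $\kappa_n(U_j)=\kappa_n(U_j')$ for $n=1$, for $n=2$, and for all large $n$. The difference of the two cumulant generating functions is analytic on $\mathbb R$, so it is a polynomial with no terms of degree at most two. It is also $O(1+t^2)$, by the sub-Gaussian upper bounds and Jensen's lower bounds. Hence it vanishes, and the two joint laws agree.

*(iii)* Product laws are preserved by weak limits, shifts, scalings, convolutions, and tilts. This gives Definition 1 and Assumptions 1 and 2. Bounded nonconstant factors verify Assumption 3. The factor variances equal $(B^{\circ2})^{-1}$ applied to the marginal variances, so the covariance is identified. ∎

**Proof of Corollary 1.** The additional member shows that $(1,1)^\top(1,1)\in\mathcal H$, so we may take $b_0=(1,1)^\top$. The other column is not parallel to $b_0$ and can be scaled to $(-\lambda,1-\lambda)^\top$. Then $U_1=Y_1-Y_0$ and $U_0=(1-\lambda)Y_0+\lambda Y_1$. Moreover, $\det B^{\circ2}=1-2\lambda\ne0$. ∎

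### C Nonlinear Rigidity and Theorem 2

**Lemma 2.** *Let $g_1,\dots,g_m$ be positive real analytic functions on $\mathbb R$ that tend to zero at $\pm\infty$, and let $\gamma\ge0$. Suppose a real analytic function $\chi$ on $\mathbb R^m$ satisfies*

$$\sum_{j=1}^m\frac{g_j(t_j)}{g_j'(t_j)}\,\partial_j\nabla\chi(t)=-\gamma\nabla\chi(t)\tag{5}$$

*wherever all $g_j'(t_j)\ne0$. Then $\partial_i\chi(t)=C_i\,g_i(t_i)^{-\gamma}$ for constants $C_i$.*

*Proof.* Fix $i$, and let $\tau$ maximize $g_i$. Each $g_j'$ has isolated zeros. Choose $t^*$ with $t_i^*=\tau$ and $g_j'(t_j^*)\ne0$ for $j\ne i$. Multiply (5) by $g_i'/g_i$. By continuity, on a full neighborhood of $t^*$,

$$X\nabla\chi=-\gamma\frac{g_i'}{g_i}\nabla\chi,\qquad X:=\partial_i+\frac{g_i'}{g_i}\sum_{j\ne i}\frac{g_j}{g_j'}\,\partial_j.$$

On the hyperplane $t_i=\tau$, this reads $\nabla\partial_i\chi=0$. Hence $F:=g_i^\gamma\,\partial_i\chi$ is constant on that hyperplane near $t^*$.

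The $i$th component of the display gives $XF=0$. The smooth vector field $X$ is transverse to the hyperplane, so $F$ is constant near $t^*$. By analyticity it is constant everywhere. ∎

**Proof of Proposition 2.** The hypothesis and conclusion are both invariant under invertible affine changes of $\boldsymbol y$. We use induction on $k$; the case $k=1$ is trivial.

Let $k\ge2$. Choose affine coordinates $(\boldsymbol y',z)\in\mathbb R^{k-1}\times\mathbb R$ so that a facet of the convex hull of the support lies in $z=0$, the support lies in $z\ge0$, and the least positive value of $z$ on the support is $1$. Write $\theta=(t,u)$ and

$$L_s(t):=\mathbb E[e^{t^\top\boldsymbol Y'}\mathbb I\{Z=s\}],\qquad f:=\log L_0,\qquad r_s:=L_s/L_0.$$

With $s$ ranging over the finitely many positive values of $Z$, each $r_s$ is positive and analytic, and

$$\Lambda_P(t,u)=f(t)+\log\Big(1+\sum_{s\ge1}r_s(t)e^{su}\Big).\tag{6}$$

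*Step 1: the law on the facet is a product.* Fix $t$. As $u\to-\infty$, (6) gives $\Lambda_P=f+r_1e^u+o(e^u)$, and each partial derivative of the remainder is also $o(e^u)$.

Take $u_n\to-\infty$. The hypothesis provides unit vectors $(w_n,a_n,c_n)\in\mathbb R^{k-1}\times\mathbb R\times\mathbb R$ such that

$$\partial_{w_n}H_P+a_n\partial_uH_P=c_nH_P\quad\text{at }(t,u_n),\tag{7}$$

where $\partial_w$ is the directional derivative in $t$. Pass to a subsequence with limit $(w,a,c)$. Take limits in the $tt$ block of (7), and in the $uu$ and $tu$ blocks after division by $e^{u_n}$. At the point $t$, this yields

$$\partial_w\nabla^2f=c\nabla^2f,\qquad\partial_wr_1=(c-a)r_1,\qquad\partial_w\nabla r_1=(c-a)\nabla r_1.\tag{8}$$

If $(w,c)=0$, the middle equation forces $a=0$, which is impossible for a unit vector. So the first equation is a nontrivial linear relation.

The law of $\boldsymbol Y'$ given $Z=0$ has cumulant generating function $f-f(0)$. Its covariance is nonsingular because its support spans a facet. It therefore satisfies the hypothesis in dimension $k-1$. By induction, after a linear change of $\boldsymbol y'$, we have $f(t)=\sum_jf_j(t_j)$.

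Each $g_j:=f_j''$ is the variance under tilting of a nonconstant, finitely supported variable. It is positive and analytic, and it tends to zero at $\pm\infty$.

*Step 2: the first layer is a translate of the facet.* Repeat the derivation of (8) in the new coordinates, at any $t$ where all $g_j'(t_j)\ne0$. The first equation gives $w_jg_j'=cg_j$. Since $(w,c)\ne0$, we obtain

$$c\ne0,\qquad w_j=c\,g_j/g_j'.\tag{9}$$

The other two equations give $\partial_w\nabla\log r_1=0$. By Lemma 2 with $\gamma=0$, the gradient $\nabla\log r_1$ is a constant vector $\beta$.

Replace $\boldsymbol y'$ by $\boldsymbol y'-\beta z$. This leaves $f$ unchanged and multiplies $r_s$ by $e^{-s\beta^\top t}$, so $r_1$ becomes constant. In these coordinates, (8) and (9) hold again, and the middle equation of (8) gives $a=c$.

*Step 3: every $r_s$ is constant.* Otherwise, let $s>1$ be the least value for which $r_s$ is nonconstant. Differentiating (6) gives

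$$\nabla_t\Lambda_P=\nabla f+e^{su}\nabla r_s+o(e^{su}),$$

with the same estimate for each derivative of the remainder. Divide the $tu$ block of (7) by $se^{su_n}$ and take the limit to obtain

$$\partial_w\nabla r_s+as\nabla r_s=c\nabla r_s.$$

By (9) and $a=c$, this is (5) with $\chi=r_s$ and $\gamma=s-1$. Lemma 2 gives $\partial_ir_s=C_ig_i^{-(s-1)}$.

The function $g_i$ is bounded. If $C_i\ne0$, then $\partial_ir_s$ has constant sign and is bounded away from zero, so $r_s$ takes negative values. Since $r_s>0$, every $C_i$ vanishes. This contradicts the choice of $s$.

Now (6) is the sum of $\sum_jf_j(t_j)$ and a function of $u$. All $k$ coordinates are therefore independent. ∎

**Proof of Theorem 2.** Let $P$ be a member as in the statement. By Lemma 1, the map $\Phi(\theta,\sigma):=e^\sigma H_P(\theta)$ takes values in $\Gamma$.

Suppose $H_P$ and its $K$ partial derivatives were linearly independent at some $\theta$. Then $\Phi$ would be an immersion at $(\theta,0)$, and hence injective nearby. The composition $\operatorname{diag}\circ\,\Phi$ would be a continuous injection of an open subset of $\mathbb R^{K+1}$ into $\mathbb R^K$, contradicting invariance of domain. Proposition 2 now gives $P\in\mathcal F(B)$.

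The factors can be tilted separately, and the variance of each takes all sufficiently small positive values. The cone $\Gamma$ thus contains $BDB^\top$ for every positive diagonal $D$. Injectivity of $\operatorname{diag}$ shows that $B^{\circ2}$ is invertible. ∎

**Proof of Corollary 2.** Let $O\subseteq\Theta_Q$ be the range of $\theta(w)$. In case (a), $H_Q$ lies in the range of $G$ on $O$, and hence on $\Theta_Q$ by analyticity. This range has dimension at most $K$, so Proposition 1 applies.

In case (b), $\operatorname{diag}$ is injective on $\{e^\sigma H_Q(\theta):\theta\in O,\ \sigma\in\mathbb R\}$. The preceding proof gives the linear dependence required by Proposition 2 on $O$. The relevant minors are analytic, so it holds everywhere.

In both cases $Q$, and therefore each of its tilts, belongs to one $\mathcal F(B)$. ∎

### D Proof of Theorem 3

*(i)* By Lemma 1, $\Gamma$ is a closed convex cone. The hypothesis gives

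$$\Sigma,\Sigma'\in\Gamma,\quad\operatorname{diag}\Sigma=\operatorname{diag}\Sigma'\quad\Longrightarrow\quad\Sigma\preceq\rho\Sigma'.\tag{10}$$

Let $P$ be the member with polytope support, and let $h$ be the support function of the polytope. Then $\Lambda_P(n\theta)/n\to h(\theta)$, with a bound $C\|\theta\|$ uniform in $n$.

Take an edge $[p,q]$ and a vector $\theta_0$ that exposes exactly this edge. Near $\theta_0$, we have $h(\theta)=\max(\theta^\top p,\theta^\top q)$. Choose a smooth $\phi\ge0$, compactly supported in that neighborhood, with $\phi(\theta_0)>0$. Integration by parts gives

$$\int\phi(\theta)\,nH_P(n\theta)\,d\theta=\int\frac{\Lambda_P(n\theta)}n\nabla^2\phi\,d\theta\ \longrightarrow\ \int h\,\nabla^2\phi\,d\theta=\alpha\,(p-q)(p-q)^\top$$

for some $\alpha>0$. The left side lies in $\Gamma$, so $(p-q)(p-q)^\top\in\Gamma$.

The edge directions span $\mathbb R^K$. Take $K$ linearly independent ones as the columns of $B$. Then $BDB^\top\in\Gamma$ for every nonnegative diagonal $D$.

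We claim that $\Sigma\in\Gamma$ and $\operatorname{diag}\Sigma=B^{\circ2}d$ imply $d\ge0$. Let $D^+$ and $D^-$ be the diagonal matrices formed from the positive and negative parts of $d$. The matrices $\Sigma+BD^-B^\top$ and $BD^+B^\top$ lie in $\Gamma$ and have the same diagonal. By (10), $D^-\preceq\rho D^+$. Their supports are disjoint, so $D^-=0$.

Applying the claim to $\Sigma=0$ and to $\pm d$ shows that $B^{\circ2}$ has trivial kernel. Now take $\Sigma=H_Q(\theta)$ for any $Q\in\mathcal C$ and $\theta\in\Theta_Q$, and define $D$ as in the theorem. The claim gives $BDB^\top\in\Gamma$. This matrix has the same diagonal as $\Sigma$, and applying (10) in both directions proves (2).

*(ii)* Since $D$ is linear in $H_P(\theta)$, condition (2) says that $H_P(\theta)$ lies in a fixed closed convex cone. This property is preserved by shifts, scalings, tilts, convolutions, and the limits in Definition 1. All bounded members of $\mathcal F(B)$ satisfy it. Two members with the same marginals have the same $D$ at $\theta=0$, which gives the ratio $\rho^2$. ∎

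### E Proof of Theorem 4

Recoding by $\arctan$ does not affect the conclusions, so it suffices to consider bounded members. For uniformly bounded laws, weak convergence implies the convergence in Definition 1(ii).

*Step 1: separate recodings.* Let $h_0,\dots,h_{K-1}$ be continuous and strictly increasing. Shift the coordinates of a bounded member into disjoint compact intervals. After adding suitable constants, the correspondingly shifted $h_x$ extend to one continuous, strictly increasing function. Recoding and shifting back shows that the law of $(h_x(Y_x))_x$ is in $\mathcal C$. By bounded pointwise limits, each $h_x$ may also be zero or an indicator $\mathbb I\{y>t\}$.

*Step 2: conditioning.* In Steps 2–5, suppose Assumption 1 holds. Recoding, tilting, and recoding back allows reweighting by $\exp\{\pm\sum_xh_x(y_x)\}$. Every Lipschitz function is a difference of two continuous, strictly increasing functions. We may therefore reweight by any product of positive Lipschitz functions of the individual coordinates. By bounded pointwise limits, we may condition on any product of intervals that has positive probability.

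*Step 3: a common odds ratio.* Fix $x\ne x'$. Threshold these two coordinates and set the others to zero. This gives a member described by a $2\times2$ table $(p_{ij})$. Call the table *proper* if both indicators are nonconstant. Its odds ratio $\omega=p_{00}p_{11}/(p_{01}p_{10})\in[0,\infty]$ is then well defined.

Tilting multiplies $p_{ij}$ by $\alpha^i\beta^j$ and renormalizes. If all cells are positive, choosing $\alpha\beta=p_{00}/p_{11}$ and $\alpha/\beta=p_{01}/p_{10}$ makes both margins uniform. If $\omega=\infty$, keep the first equation and send $\alpha/\beta$ to zero or infinity to remove any off-diagonal mass. The case $\omega=0$ is symmetric.

Thus the table with uniform margins and odds ratio $\omega$ is a member. Such tables have identical marginals and are determined by their covariance. By Definition 2, all proper tables for this pair, across all members and thresholds, have the same odds ratio $\omega_{xx'}$.

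*Step 4: the ratio is $0$, $1$, or $\infty$.* Take a member with continuous marginals; if none exists, (i) is vacuous. Suppose $\omega=\omega_{xx'}\in(0,\infty)$. Partition the line into intervals $T_1<T_2<T_3$, each of positive probability for $Y_x$. Fix $t$ with $0<\mathbb P(Y_{x'}>t)<1$, and let $o(T)$ be the odds of $Y_{x'}>t$ given $Y_x\in T$.

The two unconditioned tables show that $o(T_1)$ and $o(T_3)$ lie in $(0,\infty)$, and that $o(T_2\cup T_3)=\omega\,o(T_1)$. Conditioning on $T_1\cup T_2$ and on $T_2\cup T_3$ gives proper tables, so

$$o(T_2)=\omega\,o(T_1),\qquad o(T_3)=\omega\,o(T_2).$$

Hence $o(T_2\cup T_3)=o(T_2)$. This forces $o(T_3)=o(T_2)$, so $\omega=1$.

*Step 5: the blocks.* If $\omega_{xx'}=\infty$, then $p_{01}p_{10}=0$ at all thresholds. The joint distribution function is then the upper Fréchet bound, so $F_x(Y_x)=F_{x'}(Y_{x'})$ almost surely when the marginals are continuous. Likewise, $\omega_{xx'}=0$ gives $F_x(Y_x)=1-F_{x'}(Y_{x'})$. If $\omega_{xx'}=1$, the two outcomes are independent in every member.

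Having equal or reversed ranks is an equivalence relation. It defines the blocks and signs, which can be read from the $\omega_{xx'}$ and so do not depend on the member.

Take representatives of distinct blocks, and let $E_1,\dots,E_r$ be events that they lie in given intervals, with $\mathbb P(E_2\cap\dots\cap E_r)>0$. By Step 2, pairwise independence persists after conditioning on any of the other events. Therefore

$$\mathbb P(E_1\mid E_2,\dots,E_r)=\mathbb P(E_1\mid E_3,\dots,E_r)=\dots=\mathbb P(E_1).\tag{11}$$

By induction, the representatives are mutually independent. Each block is almost surely a function of its representative, which proves (i).

*Step 6: aggregation.* Now suppose Assumption 2 holds. Form a table from any two coordinates by Step 1. Setting either indicator to zero gives another member. The convolution of these two members is the independent table with the same margins.

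By Definition 2, the original indicators are uncorrelated. This holds at all thresholds, so the two outcomes are independent. If Assumption 1 also holds, Step 2 and (11) give mutual independence. This proves (ii). ∎
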